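# THE ALMOST EVERYWHERE CONVERGENCE OF KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_n$ be the kernel estimate of a density $f$ on $\mathbb R^d$ from $n$ independent observations, with kernel $K$ and nonrandom bandwidth $h_n$. For each bounded probability density $K$ with an integrable radial majorant, we find a necessary and sufficient condition for $f_n(x)\to f(x)$ with probability one at almost every $x$. Neither continuity of $K$ or $f$ nor regularity of $\{h_n\}$ is assumed. The condition does not involve $f$ but, unlike the one for $L_1$ convergence, it does involve $K$. When $nh_n^d$ is nondecreasing, an integral test gives the exact growth needed for the bounded, compactly supported kernels with a given $L_1$ modulus of continuity. The thresholds range between $\log\log n$ and $\log n$. We also determine when convergence holds for all kernels under a given bounded majorant and all rearrangements of a given density and, for bounded densities, when it holds for all kernels in $L_p$.

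*AMS subject classifications.* 60F15, 62G07.
*Key words and phrases.* Density estimation, pointwise convergence, kernel estimates, necessary and sufficient conditions.

---

Suppose that $X_1,X_2,\dots$ are independent observations from a density $f$ on $\mathbb R^d$. Given a probability density $K$ and positive numbers $h_n$, put
$$f_n(x)=(nh_n^d)^{-1}\sum_{r=1}^nK((x-X_r)/h_n).$$
We ask exactly when
$$f_n(x)\to f(x)\quad\text{in probability (or w.p. 1) for almost every }x.\tag{1}$$

Devroye and Wagner (1979) proved (1) for bounded $K$ when either $f$ is bounded or
$$\int\bar K(y)\,dy<\infty,\qquad\text{where }\bar K(y)=\sup_{\|z\|\ge\|y\|}K(z).\tag{2}$$
For convergence in probability they assumed
$$h_n\to0,\tag{3}$$
$$nh_n^d\to\infty,\tag{4}$$
and for convergence w.p. 1 they strengthened (4) to
$$\sum_n e^{-\alpha nh_n^d}<\infty\quad\text{for all }\alpha>0.\tag{5}$$
They then used the theorem of Glick (1974) that (1) implies $\int|f_n-f|\to0$ in the same mode. Devroye (1983) settled the $L_1$ problem: for any density $K$, conditions (3) and (4) are necessary for $L_1$ convergence in probability for one $f$, and sufficient for $L_1$ convergence w.p. 1 for all $f$. In particular, (1) always implies (3) and (4).

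Less is known about (1) w.p. 1. Under regularity assumptions, Deheuvels (1974) found the condition $nh_n^d/\log\log n\to\infty$. For Riemann integrable kernels with compact support it is sufficient, together with (3), and it is necessary under a monotonicity assumption on the bandwidths (Devroye and Penrod (1984), Devroye and Györfi (1985, Chapter 6)). Later work gives rates under entropy conditions on the kernel (Einmahl and Mason (2005)) and sufficient conditions for more general kernels (Wu and Wu (2020)). We know of no necessary and sufficient condition in the generality of Devroye and Wagner, and of no result showing whether the distance between $\log\log n$ and the $\log n$ implicit in (5) is real. Our main result gives such a condition. It shows that the distance is real.

The series (5) counts each bandwidth once, however close it is to the others. We need a better count. A *block* is a nonempty set of the form
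$$C=\{n:\ 2^i\le n<2^{i+1},\ 2^l\le nh_n^d<2^{l+1}\},\qquad i\ge0,\ l\in\mathbb Z.$$
Write $n_C=2^i$ and $k_C=2^l$, and let $D_C$ be the number of distinct values of $h_n$, $n\in C$. For a density $G$ put $G_h(y)=h^{-d}G(y/h)$ and
$$N_G(C,m)=\int_{(\mathbb R^d)^m}\max_{n\in C}\prod_{r=1}^mG_{h_n}(y_r)\,dy_1\cdots dy_m .$$
This is the integral used by Shtarkov (1987) in universal coding. It lies between $1$ and $D_C$, and it measures how many of the bandwidths can be told apart by $m$ observations from the scaled kernel. Finally, under (2), let $K^*$ be the density proportional to $2\bar K-K$. The kernel $K$ will account for upward deviations of $f_n$, and $K^*$ for downward ones.

**THEOREM 1.** *Let $K$ be a bounded probability density satisfying (2), and let $\{h_n\}$ be any positive sequence. The following are equivalent.*

*(i) For every density $f$, $f_n(x)\to f(x)$ w.p. 1 at every Lebesgue point $x$ of $f$.*

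*(ii) For some density $f$, (1) holds w.p. 1.*

*(iii) $h_n\to0$ and, for both $G=K$ and $G=K^*$,*
$$\sum_C N_G(C,\lceil\epsilon k_C\rceil)\,e^{-\alpha k_C}<\infty\quad\text{for all }\alpha,\epsilon>0.\tag{6}$$

*If $K$ is also almost everywhere continuous, then (6) is equivalent to*
$$\sum_{i}\exp\Big(-\alpha\min_{2^i\le n<2^{i+1}}nh_n^d\Big)<\infty\quad\text{for all }\alpha>0.\tag{7}$$

**REMARK.** Condition (7) has the form of Prokhorov's criterion for the strong law of large numbers. It implies (4). Summing over $l$ for fixed $i$ shows that it is equivalent to $\sum_Ce^{-\alpha k_C}<\infty$ for all $\alpha>0$. Thus (5) implies (6), and (6) implies (7).

The next theorem is the exact form of the result of Devroye and Wagner quoted above. A *rearrangement* of $f$ is a density $g$ with $\lambda\{g>t\}=\lambda\{f>t\}$ for all $t>0$, where $\lambda$ is Lebesgue measure.

**THEOREM 2.** *Let $f$ be a density, and let $L\ge0$ be bounded and nonincreasing on $[0,\infty)$, with $L(u)>0$ for some $u>0$. In order that (1) hold in probability for every rearrangement of $f$ and every kernel bounded by a multiple of $L(\|y\|)$, it is necessary and sufficient that (3) and (4) hold and that*
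$$f\text{ is essentially bounded}\quad\text{or}\quad\int_0^\infty u^{d-1}L(u)\,du<\infty.\tag{8}$$
*For the same statement w.p. 1, the necessary and sufficient conditions are (3), (7), (8) and*
$$\sum_CD_C\,e^{-\alpha k_C}<\infty\quad\text{for some }\alpha>0.\tag{9}$$

**REMARK.** If the $h_n$ are distinct, (9) is (5) with "all" replaced by "some". If, in addition, $nh_n^d$ is nondecreasing, then (7) and (9) together say that $\liminf nh_n^d/\log n>0$.

To describe the intermediate cases, let $\omega$ be continuous and nondecreasing on $[0,1]$, with $\omega(0)=0$, $\omega(1)=1$ and $\omega(t)/t$ nonincreasing. Let $\mathcal K_\omega$ be the class of bounded, compactly supported densities with $\int|K(y+z)-K(y)|\,dy=O(\omega(\|z\|))$ for $\|z\|\le1$. Put
$$\Lambda(n)=\int_{1/n}^1\frac{dt}{t\log(e/\omega(t))}.$$

**THEOREM 3.** *If $h_n\to0$ and $nh_n^d/\Lambda(n)\to\infty$, then (1) holds w.p. 1 for every density $f$ and every $K\in\mathcal K_\omega$. If $nh_n^d$ is nondecreasing and one of these two conditions fails, there is a $K\in\mathcal K_\omega$ for which (1) w.p. 1 fails for every density $f$.*

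**REMARK.** For $\omega(t)=t^a$, $0<a\le1$, the threshold $\Lambda(n)$ is of order $\log\log n$. For $\omega(t)=\exp(1-(\log(e/t))^{1-\theta})$, $0<\theta<1$, it is of order $(\log n)^\theta$. For $\omega(t)=1/\log(e/t)$ it is of order $\log n/\log\log n$.

For unbounded kernels the restriction already matters at the usual bandwidths.

**THEOREM 4.** *Let $1\le p<\infty$. Then (1) holds w.p. 1 for every bounded density $f$ and every probability density $K\in L_p$ if and only if (3) and (4) hold and*
$$\sum_{C:\,k_C=k}D_C=O(k^{p-1})\quad\text{as }k\to\infty.\tag{10}$$

**REMARK.** For $h_n=n^{-1/(d+4)}$, (10) means $p\ge2+d/4$. Square integrability of $K$ is therefore not enough.

Two elementary facts are used throughout. First, at a Lebesgue point $x$ of $f$,
$$\int|G(y)|\,|f(x-hy)-f(x)|\,dy\to0\quad\text{as }h\to0\tag{11}$$
whenever $|G|$ has an integrable, radially nonincreasing majorant. Indeed, such a majorant is a mixture of indicators of balls, and the averages of $|f-f(x)|$ over balls centered at $x$ are bounded and tend to $0$. For essentially bounded $f$, approximation in $L_1$ extends (11) to every integrable $G$.

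Second, if $Z$ is a sum of independent variables with values in $[0,M]$ and $EZ\le\nu$, then the inequalities of Chernoff and Bernstein give, for $z>0$,
$$P\{Z\ge z\}\le(e\nu/z)^{z/M},\qquad P\{|Z-EZ|\ge z\}\le2e^{-z^2/(2M(\nu+z))}.\tag{12}$$

We write $M=\sup K$, and $f_n^G$ for the estimate with $G$ in place of $K$. When a block $C$ is under discussion, we put
$$k=k_C,\qquad h_C=(k/n_C)^{1/d},\qquad \tau_n=h_n/h_C\quad(n\in C),$$
so that $1/2<\tau_n^d<2$. Replacing $h_n$ by $\tau_n$ does not change $N_G(C,m)$. Limits over blocks are taken as $n_C\to\infty$, and "eventually" means w.p. 1 for all but finitely many blocks. The letter $c$ denotes positive constants, not always the same.

**PROOF OF THEOREM 1.** We begin by showing that (3) and (7) imply, at each Lebesgue point,
$$f_n^{\bar K}(x)\to f(x)\textstyle\int\bar K\quad\text{w.p. 1}.\tag{13}$$
Let $\gamma$ be a small negative power of $2$. Put a grid with steps $\gamma n_C$ and $\gamma h_C$ on $[n_C,2n_C]\times[h_C/2,2h_C]$. At a grid point $(n,h)$, by (11) and (12), the sum $\sum_{r\le n}\bar K((x-X_r)/h)$ differs from $nh^df(x)\int\bar K$ by more than $\gamma k$ with probability at most $2e^{-ck}$, once $n_C$ is large. The number of grid points is bounded, so by (7) eventually no such deviation occurs. The sum is nondecreasing in $n$ and $h$, and (13) follows on letting $\gamma\to0$.

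*(iii) implies (i).* Let $G$ be $K$ or $K^*$, so that $G\le2\bar K\le2M$. It suffices to show that
$$\limsup f_n^G(x)\le f(x)\quad\text{w.p. 1}\tag{14}$$
for both choices. For $2\bar K=K+(2\int\bar K-1)K^*$, so (13) and the bound for $K^*$ then give $\liminf f_n(x)\ge f(x)$.

Take $\gamma$ as above and $b=f(x)+\gamma$. Independently for each $r$, call $X_r$ *ordinary* with conditional probability $\min(1,b/f(X_r))$. Ordinary points have subdensity at most $b$. The others have subdensity at most $|f-f(x)|$. For every $n\in C$, the contribution of the others to $\sum_{r\le n}G((x-X_r)/h_n)$ is at most
$$\sum_{r\le2n_C}2\bar K((x-X_r)/(2h_C))\,1\{X_r\text{ not ordinary}\}.$$
This has mean $o(k)$ by (11). By (12) and (7) it is eventually at most $\gamma k$.

Next fix a multiple $n'$ of $\gamma n_C$ in $[n_C,2n_C]$ and put
$$m=\lceil\gamma k\rceil,\qquad\xi_{nr}=G((x-X_r)/h_n)\,1\{X_r\text{ ordinary}\},\qquad Z_n=\sum_{r\le n'}\xi_{nr}.$$
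We use symmetric polynomials in place of exponential moments, as do Schmidt, Siegel and Srinivasan (1995). Summing over one index at a time gives
$$(Z_n-2Mm)_+^m\le\sum_{r_1,\dots,r_m\le n'\ \text{distinct}}\xi_{nr_1}\cdots\xi_{nr_m}.$$
Divide by $h_n^{dm}$, maximize each term over $n\in C$, and take expectations. This yields
$$E\max_{n\in C}\big(h_n^{-d}(Z_n-2Mm)_+\big)^m\le(bn')^mN_G(C,m).$$
By Markov's inequality,
$$P\{Z_n>2Mm+e^\gamma bn'h_n^d\text{ for some }n\in C\}\le N_G(C,m)e^{-\gamma^2k},$$
which is summable over blocks by (6). There are boundedly many choices of $n'$, and each $n\in C$ has one with $n\le n'\le(1+\gamma)n$. Since $nh_n^d\ge k$, we obtain
$$\limsup f_n^G(x)\le(2M+1)\gamma+e^\gamma(1+\gamma)(f(x)+\gamma)\quad\text{w.p. 1}.$$
This proves (14). Clearly (i) implies (ii).

*(ii) implies (7).* As noted above, (3) and (4) hold. Fix a Lebesgue point $x$ with $f(x)>0$ at which $f_n(x)\to f(x)$ w.p. 1. Let $\kappa_i$ be the minimum in (7), attained at $n_i$. Suppose that $\sum e^{-\alpha\kappa_i}=\infty$ for some $\alpha>0$, and restrict $i$ to a parity class on which the series diverges. The ranges $(n_i/2,n_i]$ are then disjoint. With $h=h_{n_i}$, let $W_i$ and $W_i'$ be the sums of $K((x-X_r)/h)$ over $n_i/2<r\le n_i$ and over $r\le n_i/2$, respectively.

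Choose $\eta>0$ and a bounded set $A\subset\{K>\eta\}$ of positive measure. If $\mu$ is the law of $X_1$, then $\mu(x-hA)\sim f(x)\lambda(A)h^d$. For $0<\gamma<1$ and large $i$ define
$$\tilde\mu=(1-\gamma h^d)\mu+\gamma h^d\mu(\cdot\mid x-hA).$$
Then $\int(d\tilde\mu/d\mu)^2d\mu\le1+c\gamma^2h^d$, with $c$ independent of $\gamma$. Passing from $\mu$ to $\tilde\mu$ raises the mean of $W_i$ by at least $(\eta/2-o(1))\gamma\kappa_i$ and leaves its variance $O(\kappa_i)$. Hence the event $E_i=\{W_i-EW_i\ge\gamma\eta\kappa_i/3\}$, with $EW_i$ computed under $\mu$, has probability tending to $1$ under $\tilde\mu$. By the Cauchy–Schwarz inequality, $P(E_i)\ge\frac14e^{-c\gamma^2\kappa_i}$ for large $i$. Choose $\gamma$ with $c\gamma^2\le\alpha$. The $E_i$ are independent, so infinitely many occur w.p. 1.

The event $E_i'=\{W_i'-EW_i'\ge-\gamma\eta\kappa_i/6\}$ has probability tending to $1$ and is independent of $\{E_j:j\ge i\}$. In any finite range of large indices, splitting according to the last $E_i$ that occurs gives $P(\bigcup E_i\cap E_i')\ge\frac12P(\bigcup E_i)$. Thus, with probability at least $1/2$, $f_{n_i}(x)-Ef_{n_i}(x)\ge\gamma\eta/6$ infinitely often. This is impossible, since $Ef_n(x)\to f(x)$.

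*(ii) implies (6).* Keep the same $x$. By (13), $f_n^G(x)\to f(x)$ w.p. 1 for $G=K^*$ as well as for $G=K$. Fix either $G$ and $\epsilon>0$, and put $m=\lceil\epsilon k\rceil$. In view of (7), we need only show that
$$\log N_G(C,m)=o(k).\tag{15}$$

Let $Y_r=(x-X_r)/h_C$ and $Q(y)=4\bar K(y/2)$, so that $G_{\tau_n}\le Q\le4M$. The variable
$$\Delta_C=\max_{n\in C}\Big|\sum_{r\le n}\big(G_{\tau_n}(Y_r)-EG_{\tau_n}(Y_r)\big)\Big|$$
is at most $2k\max_{n\in C}|f_n^G(x)-Ef_n^G(x)|$, which is $o(k)$ w.p. 1. It is also at most $T+ET$, where $T=\sum_{r\le2n_C}Q(Y_r)$ has mean and variance $O(k)$. By uniform integrability, $E\Delta_C=o(k)$. By Jensen's inequality, conditionally on $X_1,\dots,X_{n_C}$, this remains true when all the sums are stopped at $r=n_C$.

Dilation is continuous in $L_1$. Given $\delta>0$, we can therefore split each block into a bounded number of parts $C'$, each with a member $n_0$ such that $g_n=G_{\tau_n}-G_{\tau_{n_0}}$ satisfies $\int|g_n|\le\delta$ for all $n\in C'$. The symmetrization and contraction inequalities (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12) give
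$$E\max_{C'}\Big|\sum_{r\le n_C}(|g_n(Y_r)|-E|g_n(Y_r)|)\Big|\le8E\max_{C'}\Big|\sum_{r\le n_C}(g_n(Y_r)-Eg_n(Y_r))\Big|+4\sqrt{n_C}\max_{C'}|Eg_n(Y_1)|.$$
By (11), $n_CE|g_n(Y_1)|\le k(f(x)\delta+o(1))$ uniformly on $C'$. So the right side above is $o(k)$, and
$$E\max_{n\in C'}\sum_{r\le n_C}|g_n(Y_r)|\le k(f(x)\delta+o(1)).\tag{16}$$

Fix $\beta>0$. Choose a ball $B$ about the origin, of volume $v$, with $\int_{B^c}Q\le\beta/2$, $f(x)v\ge2\epsilon$ and $4Mv\ge1$. Put $\eta=\beta/(2v)$ and $A_n=\{y\in B:g_n(y)>\eta\}$. For $n\in C'$,
$$G_{\tau_n}\le H+4M\,1_{A_n},\qquad H=G_{\tau_{n_0}}+\eta1_B+Q1_{B^c},\qquad\textstyle\int H\le1+\beta.$$
Let $p_a$ be the probability that $a$ independent uniform points of $B$ all lie in a common $A_n$, $n\in C'$, with $p_0=1$. Expanding the product that defines $N_G$, we get
$$N_G(C',m)\le(1+\beta)^m\sum_{a=0}^m\binom ma(4Mv)^ap_a.\tag{17}$$

We bound $p_a$ by the sequential coupling of Marton (1986). Suppose that $1\le a\le m$ and $p_a>0$. Let $(V_1,\dots,V_a)$ be uniform on the union of the Cartesian powers $A_n^a$, $n\in C'$. Its Kullback–Leibler divergence from the uniform law on $B^a$ is $\log(1/p_a)$. For $r=1,\dots,a$ in turn, couple the conditional law of $V_r$ given $V_1,\dots,V_{r-1}$ maximally with a uniform point $U_r$ of $B$. The $U_r$ are then independent. A maximal coupling of two laws with divergence $I$ succeeds with probability at least $e^{-I}/2$ (Bretagnolle and Huber (1979)). The chain rule for divergence and Jensen's inequality thus give
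$$E\max_{n\in C'}\#\{r\le a:U_r\in A_n\}\ge\sum_{r\le a}P\{U_r=V_r\}\ge\tfrac a2\,p_a^{1/a}.\tag{18}$$

On the other hand, the first $a$ of the $Y_r$ that fall in $B$ are independent, and their common law is within $o(1)$ of uniform in total variation. Since $n_CP\{Y_1\in B\}\sim kf(x)v\ge2\epsilon k$, they all have indices at most $n_C$ with probability $1-o(1)$. So (16) bounds the left side of (18) by $k(f(x)\delta/\eta+o(1))$, uniformly in $a\le m$.

Let $0<\theta<1/2$. If $\delta$ is small enough and $n_C$ is large, it follows that $p_a\le\theta^a$ whenever $\theta m\le a\le m$. The sum in (17) is then at most
$$(4eMv/\theta)^{\theta m}+(1+4Mv\theta)^m.$$
Choose $\theta$ so that each term is at most $(1+\beta)^m$, and then choose $\delta$. Adding over the parts $C'$ gives $N_G(C,m)=O((1+\beta)^{2m})$. As $\beta$ is arbitrary, (15) follows.

*Almost everywhere continuous kernels.* In this case $K^*$ is almost everywhere continuous too. Let $G$ be $K$ or $K^*$, and let $\beta>0$. By dominated convergence and compactness, $[1/2,2]$ can be covered by finitely many intervals on each of which $\int\sup_\tau G_\tau\le1+\beta$. Here the supremum is over the countably many values $\tau_n$ in the interval. Hence $N_G(C,m)\le c(1+\beta)^m$ for all $C$ and $m$, and (7) implies (6). ∎

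The counterexamples for the remaining theorems use random sets that contain translates of most small configurations. A discrete version of this idea appears in Alon, Bukh and Sudakov (2009).

For $0<\rho,\delta\le1$, select independently, with probability $\delta$, each interval $[j\rho,(j+1)\rho)$ that meets $[-1,2]$. Let $S(\rho,\delta)$ be the part of $[-1,2]$ covered by the corresponding doubled intervals $[j\rho,(j+2)\rho]$. The sum $\ell$ of the lengths of the doubled intervals satisfies $E\ell\le10\delta$. If $z_1,\dots,z_a\in[0,1]$, and $T$ consists of $D$ points of $[-1,1]$ at mutual distances at least $\rho$, then
$$P\{\text{no }t\in T\text{ puts all of }z_1+t,\dots,z_a+t\text{ in selected intervals}\}\le\exp(-D\delta^a/a^2).\tag{19}$$
Indeed, each $t$ shares an interval with at most $a^2$ members of $T$, itself included. So at least $D/a^2$ members use pairwise disjoint sets of intervals.

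Put $t_n=-\log\tau_n\in(-1,1)$ and $\Omega=\{y:0\le\log\|y\|\le1\}$. Given $S\subset[-1,2]$, say that a block $C$ *captures* $(z_1,\dots,z_m)\in[0,1]^m$ if, for some $n\in C$, all the $z_r+t_n$ lie in $S$. Let $K^S$ be the uniform density on $\Sigma=\{y:\log\|y\|\in S\}$.

**LEMMA.** *There is a $\sigma>0$, depending only on $d$, with the following property. Let $S$ be a countable union of sets $S(\rho,\delta)$, and let $\epsilon>0$. Suppose that infinitely many blocks capture each fixed point of $[0,1]^m$, $m=\lceil\epsilon k\rceil$, with probability at least $0.9$. Then, on an event of probability at least $0.8$, the inequality $\lambda(S)\le\sigma$ implies that $K^S$ violates (6).*

**PROOF.** By Fubini's theorem and Markov's inequality, each of these blocks, with probability at least $0.8$, captures $(\log\|y_r\|)_{r\le m}$ for a set of $(y_1,\dots,y_m)$ filling at least half of $\Omega^m$. Hence, with probability at least $0.8$, infinitely many blocks do so, and then $\lambda(\Sigma)>0$. Choose $\sigma$ so that $\lambda(S)\le\sigma$ implies $\lambda(\Sigma)\le\lambda(\Omega)/4$. For these blocks,
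$$N_{K^S}(C,m)\ge\tfrac12\big(\lambda(\Omega)/(2\lambda(\Sigma))\big)^m\ge2^{m-1}.$$
So the series in (6) diverges for $\alpha=\epsilon\log2$. ∎

**PROOF OF THEOREM 2.** *Sufficiency.* The conditions are unchanged by rearrangement, so consider $f$ itself and a Lebesgue point $x$. By (8) and (11), $Ef_n(x)\to f(x)$. Also $\operatorname{Var}f_n(x)\le MEf_n(x)/(nh_n^d)$, which gives convergence in probability.

Now assume (7) and (9), and fix $\gamma>0$. Choose a continuous, compactly supported density $K_0\le2M$ with $\int|K-K_0|\le\delta$. By Theorem 1, $f_n^{K_0}(x)\to f(x)$ w.p. 1. For each of the $D_C$ bandwidths $h$ of a block, the sum $\sum_{r\le2n_C}|K-K_0|((x-X_r)/h)$ has mean at most $4k(f(x)+1)\delta$ when $n_C$ is large. By (12), it exceeds $\gamma k$ with probability at most
$$\big(4e(f(x)+1)\delta/\gamma\big)^{\gamma k/(2M)}.$$
For small $\delta$ this is at most $e^{-\alpha k}$, with $\alpha$ as in (9). Hence $\limsup|f_n(x)-f(x)|\le\gamma$ w.p. 1.

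*Necessity of the bandwidth conditions.* The uniform density on a small ball is an admissible kernel. So (3) and (4) are necessary, and by Theorem 1 so is (7) for convergence w.p. 1.

Suppose that (7) holds and (9) fails. Then $(\log D_C)/k_C$ is unbounded. With $\delta_s=2^{-s}\delta$, choose distinct blocks $C_s$, $s\ge1$, for which $k\ge1$ and $D_{C_s}\delta_s^{k}/k^2\ge3$. Let $\rho_s\le1$ be at most the smallest gap between distinct values of $t_n$, $n\in C_s$, and put $S=\bigcup_sS(\rho_s,\delta_s)$. By (19), the Lemma applies with $\epsilon=1$. For small $\delta$ we also have $P\{\lambda(S)\le\sigma\}\ge0.9$. Thus some $K^S$ violates (6). Rescaling a kernel $K$ does not change $N_K$, so we may shrink this one until it is bounded by a multiple of $L(\|y\|)$. By Theorem 1, (1) w.p. 1 fails for this kernel and every density.

*Necessity of (8).* Suppose that (3) and (4) hold and (8) fails. We use lacunary frequencies, a device familiar from counterexamples in ergodic theory (Akcoglu et al. (1996)). Choose disjoint sets $F_s\subset\{f\ge4^s\}$, $s\ge1$, of positive measure. At stage $s$, take an integer $q$ so large that, for every $0<h\le1$, the set
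$$E(h)=\{z:\|z\|\le s+1,\ \operatorname{dist}(z_1/h,\mathbb Z)\le1/q\}$$
has measure at most $\lambda(F_s)$. Here $z_1$ is the first coordinate of $z$.

The infima of $L(\|y\|)$ over the unit lattice cubes have infinite sum. Take finitely many cubes, not used at earlier stages, whose infima add up to more than $(2q)^q$. They lie in a ball about the origin of some radius $R\ge1$. Now choose terms $h^{(0)},\dots,h^{(q-1)}\le1/R$ of $\{h_n\}$, with indices larger than $s$, such that the ratios $b_j=h^{(j)}/h^{(0)}$ satisfy $b_{j+1}\ge4qb_j$. Let
$$T=\{t\in\mathbb R:\ b_jt\in[j/q,(j+1)/q)\pmod 1\ \text{ for }0\le j<q\}.$$
Each of these conditions in turn retains at least a fraction $1/(2q)$ of every full interval left by the previous one. So $T$ occupies at least $(2q)^{-q}$ of each unit lattice interval. We can therefore find a smooth function $0\le K^{(s)}(y)\le L(\|y\|)$ of integral $2^{-s}$, supported in the part of the chosen cubes where $y_1\in T$. Put $K=\sum_sK^{(s)}$, and let $E_s$ be the set $E(h^{(0)})$ of stage $s$.

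If $\|x\|\le s$, choose $j$ with $x_1/h^{(0)}\in[j/q,(j+1)/q)$ modulo $1$. Then
$$x-h^{(j)}y\in E_s\quad\text{for every }y\text{ in the support of }K^{(s)}.\tag{20}$$
The sets $E_s\setminus\bigcup_{s'>s}E_{s'}$ are disjoint and have measures at most $\lambda(F_s)$. So some measure preserving bijection $\psi$ of $\mathbb R^d$, modulo null sets, carries each of them into the corresponding $F_s$. Since $\sum\lambda(E_s)<\infty$, the rearrangement $g=f\circ\psi$ is at least $4^s$ almost everywhere on $E_s$. By (20), its estimate $g_n$ satisfies $\limsup Eg_n(x)=\infty$ at every $x$. By the variance bound above, $g_n(x)\to\infty$ in probability along a subsequence. ∎

**PROOF OF THEOREM 3.** Put $\phi(u)=\log(e/\omega(e^{-u}))$. This function is continuous, nondecreasing and unbounded, and $1\le\phi(u)\le1+u$. Since $\Lambda(n)=\int_0^{\log n}du/\phi(u)$,
$$\log(1+\log n)\le\Lambda(n)\le\log n,\qquad\Lambda(n)\le2\Lambda(\sqrt n).$$
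Let $u_j$ be the least $u$ with $\phi(u)=2^j$, $j\ge0$.

*Sufficiency.* The lower bound on $\Lambda$ gives (7). By Theorem 1 we may assume that $f$ is bounded. Let $x$ be a Lebesgue point. Mollifying $K$ at scale $t$ changes it by $O(\omega(t))$ in $L_1$ and produces a gradient with $L_1$ norm $O(\omega(t)/t)$. As the support is compact, it follows that
$$\int|K(e^ty)-K(y)|\,dy\le c\,\omega(|t|),\qquad|t|\le1.\tag{21}$$

We use chaining. For a block $C$, put $U=\log n_C$ and $\bar u_j=\min(u_j,U)$, and define $J$ by $u_J\le U<u_{J+1}$. Since $\phi\le2^{j+1}$ on $[u_j,u_{j+1}]$,
$$\sum_{j\le J}2^{-j}\bar u_{j+1}\le2\sum_{j\le J}2^{-j}(\bar u_{j+1}-\bar u_j)\le4\Lambda(n_C).\tag{22}$$
For $j\le J$, obtain $h_{nj}$ by rounding $\log h_n$ down to a multiple of $e^{-u_j}$, and put $h_{n,J+1}=h_n$. As $n$ ranges over $C$, the pair $(h_{nj},h_{n,j+1})$ takes at most $8e^{\bar u_{j+1}}$ values. For $j<J$ this is because both roundings are monotone, and for $j=J$ it is because $|C|\le n_C$. By (21), the sum
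$$Z_{nj}=\sum_{r\le2n_C}\big|K((x-X_r)/h_{nj})-K((x-X_r)/h_{n,j+1})\big|$$
has mean at most $\nu_j=cke^{-2^j}$.

Put $z_j=2^{1-j}M(\bar u_{j+1}+k+j)$. If $j_0$ is a large constant, then $e\nu_j/z_j\le e^{-2^{j-1}}$ for $j\ge j_0$, and (12) gives
$$P\{\max_{n\in C}Z_{nj}\ge z_j\}\le8e^{-k-j}.$$
By (7) and (22), eventually
$$\max_{n\in C}\sum_{j=j_0}^JZ_{nj}\le8M\Lambda(n_C)+2^{2-j_0}Mk+4M=(2^{2-j_0}M+o(1))k.$$
The bandwidth sequence $\{h_{nj_0}\}$ satisfies (3) and (7), and it takes boundedly many values in each of its own blocks. So it satisfies (6), and its estimate converges to $f(x)$ w.p. 1. Finally, $h_{nj_0}/h_n\to1$ uniformly as $j_0\to\infty$. Letting $j_0\to\infty$ gives $f_n(x)\to f(x)$ w.p. 1.

*Necessity.* If (3) or (7) fails, any kernel in $\mathcal K_\omega$ will do, by Theorem 1. So assume both. As $nh_n^d$ is nondecreasing, (7) gives $nh_n^d/\log\log n\to\infty$.

By hypothesis, $nh_n^d\le c\Lambda(n)\le c\log n$ for infinitely many $n$. For such an $n$, the number of dyadic ranges $[2^i,2^{i+1})$ inside $[\sqrt n,n]$ is of order $\log n$. On all but $O(\log\log n)$ of them, the sequence $jh_j^d$ crosses no power of $2$ and grows by a factor less than $1.1$. Such a range is a single block $C$, and
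$$k\le c\Lambda(n_C).\tag{23}$$
Along this block $t_j$ increases by at most $1/n_C$ at each step and, for large $n_C$, by at least $1/(2d)$ in all. Hence there is an interval $I_C\subset[-1,1]$ of length $1/(2d)$ in which every closed subinterval of length $1/n_C$ contains some $t_j$, $j\in C$.

Keep infinitely many of these blocks, chosen so that each $[u_j,u_{j+1})$ contains at most one of the numbers $\log n_C$. Arrange these numbers and the $u_j$ in one sequence $v_0<v_1<\cdots$, and write $\phi_q=\phi(v_q)$. Then $\phi_q\le2\phi_{q-1}$ and $\sum e^{-\phi_q}<\infty$. Define
$$\rho_q=e^{-v_q},\qquad\delta_q=e^{-2\phi_q},\qquad w_q=v_q-v_{q-1},\qquad a_q=\lfloor w_q/(4\phi_q)\rfloor.$$
Let $S=\bigcup_{q>q_0}S(\rho_q,\delta_q)$, where the sets are independent and $q_0$ is large.

Let $C$ be a retained block with $\log n_C=v_{q_1}$, $q_1>q_0$. Then $q_1=O(\log\log n_C)=o(k)$. So by (23) there is a fixed $\epsilon>0$ such that, for large $n_C$,
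$$\sum_{q_0<q\le q_1}a_q\ge\frac18\int_{v_{q_0}}^{\log n_C}\frac{du}{\phi(u)}-q_1\ge m=\lceil\epsilon k\rceil.$$
Given $z_1,\dots,z_m\in[0,1]$, divide them into groups of sizes at most $a_q$, $q_0<q\le q_1$. Start with a subinterval of $I_C$ of length $\rho_{q_0}$. At step $q$, seek within the current interval a closed subinterval $I$ of length $\rho_q$ such that $z+I\subset S(\rho_q,\delta_q)$ for every $z$ in the $q$th group.

An empty group imposes no restriction. Otherwise $w_q\ge4\phi_q$ and $\delta_q^{a_q}\ge e^{-w_q/2}$, and there are at least $e^{w_q}/2$ candidate left endpoints spaced $\rho_q$ apart. By (19), the step fails with conditional probability at most
$$\exp\big(-e^{w_q/2}/(2w_q^2)\big)\le e^{-\phi_q}.$$
For large $q_0$, all steps succeed with probability at least $0.9$. The last interval has length $1/n_C$, so $C$ then captures $(z_1,\dots,z_m)$. Thus the Lemma applies.

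Let $\ell_q$ be the length $\ell$ belonging to $S(\rho_q,\delta_q)$. We have
$$E\sum_{q>q_0}\ell_q/\omega(\rho_q)\le10\sum_{q>q_0}e^{-\phi_q}.$$
So for large $q_0$, with probability at least $0.9$, $\sum\ell_q/\omega(\rho_q)\le\sigma$. On this event $\lambda(S)\le\sigma$. Moreover, treating the shells that make up $\Sigma$ one at a time, we get for $\|z\|\le1$
$$\lambda(\Sigma\,\triangle\,(\Sigma+z))\le c\sum_{q>q_0}\ell_q\min(1,\|z\|/\rho_q)\le c\,\omega(\|z\|)\sum_{q>q_0}\frac{\ell_q}{\omega(\rho_q)}.$$
Hence some $K^S$ belongs to $\mathcal K_\omega$ and violates (6). Theorem 1 completes the proof. ∎

**PROOF OF THEOREM 4.** *Sufficiency.* We truncate as in the theory of complete convergence (Baum and Katz (1965)). Fix a Lebesgue point $x$ of the bounded density $f$. For each bandwidth $h$ of a block, the probability that $K((x-X_r)/h)>k$ for some $r\le2n_C$ is at most $ck\lambda\{K>k\}$. Since
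$$\sum_{k=1,2,4,\dots}k^p\lambda\{K>k\}\le c\int K^p,$$
(4) and (10) show that eventually $K$ may be replaced by $K1\{K\le k\}$. This changes $Ef_n(x)$ by $o(1)$.

For independent centered variables $\xi_r$ and $q\ge2$, the inequalities of Doob and Rosenthal (1970) give
$$E\max_n\Big|\sum_{r\le n}\xi_r\Big|^q\le c_q\Big\{\Big(\sum E\xi_r^2\Big)^{q/2}+\sum E|\xi_r|^q\Big\}.$$
Thus the probability that some centered truncated sum with $n\le2n_C$ exceeds $\gamma k$ in absolute value is at most
$$ck^{-q}\Big\{\Big(k\int_{K\le k}K^2\Big)^{q/2}+k\int_{K\le k}K^q\Big\}.$$
Take $q=2$ if $p<2$ and $q=2p$ otherwise. Multiply by $k^{p-1}$ and sum over $k=1,2,4,\dots$. The second term contributes at most $c\int K^p$. The first term equals the second if $p<2$, and contributes $O(\sum1/k)$ if $p\ge2$. The Borel–Cantelli lemma and (11) give $f_n(x)\to f(x)$ w.p. 1.

*Necessity.* Assume (3) and (4), which are necessary. Let $D(k)$ be the sum in (10), which is finite by (4). If (10) fails, choose powers of two $k_s\to\infty$ with $D(k_s)k_s\delta_s\to\infty$, where $\delta_s=(4^sk_s)^{-p}$. Let $K$ be the random density proportional to
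$$1_\Omega(y)+\sum_s2^sk_s\,1\{\log\|y\|\in S(\rho_s,\delta_s)\},$$
with $\rho_s$ to be chosen. The $s$th term has expected $L_p$ norm $O(2^{-s})$, so $K$ is well defined and lies in $L_p$ w.p. 1.

Let $f$ be uniform on the unit cube and let $x$ be an interior point. Form the numbers $\log(\|x-X_r\|/h)$, where $C$ runs over the blocks with $k_C=k_s$, $h$ over the distinct bandwidths of $C$, and $r$ over $(n_C/2,n_C]$. They are distinct w.p. 1. For large $s$ and each pair $(C,h)$, the number that fall in $[0,1]$ is binomial with mean at least $k_s\lambda(\Omega)/4$. By the inequalities of Chebyshev and Markov, with probability tending to $1$, at least $cD(k_s)k_s$ of all the numbers fall in $[0,1]$.

For large $s$, the joint law of those in $[0,1]$ is the same as when $x$ is the center of the cube. So $\rho_s$ can be chosen, independently of $x$, so small that they lie in different intervals of the $\rho_s$-grid with probability tending to $1$. Since $D(k_s)k_s\delta_s\to\infty$, one of these intervals is selected with probability tending to $1$. In that case $f_n(x)\ge c_K2^s$ for the corresponding $n$, where $c_K>0$ depends only on $K$.

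Hence $\limsup f_n(x)=\infty$ w.p. 1. By Fubini's theorem, there is a fixed $K\in L_p$ for which this holds at almost every point of the cube. ∎

**REMARK.** The proof of Theorem 2 applies to $L(u)=(1+u)^{-d}/\log(e+u)$. For every sequence satisfying (3) and (4), it gives a smooth bounded kernel with $\|y\|^dK(y)\to0$ and a density whose estimate converges in probability at no point, although it converges in $L_1$. Devroye and Wagner (1979) obtain (1) for such kernels when $f$ is almost everywhere continuous, and that hypothesis therefore cannot be dropped. Theorem 2 concerns the whole class of kernels under a majorant. It does not decide which individual kernels violating (2) satisfy (1) for all densities.
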